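# An Index Dichotomy for the Continuation of Mixed $H_2/H_\infty$ Nash Designs with Input-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the finite-horizon mixed $H_2/H_\infty$ Nash design for a stochastic evolution equation can cease to exist, or to be unique, while its controller still has attenuation to spare. Strategies are bounded linear feedbacks. The generator, horizon, and attenuation level are fixed. The other coefficients range over bounded measurable functions of time, with the essential-supremum norm. If the semigroup is compact, or the control, disturbance, or observation space is finite-dimensional, then for a residual set of plants the design continues uniquely until it covers the horizon or exhausts its attenuation reserve. In every other case, a Fredholm index produces an open set of plants whose equilibrium ends with positive reserve, and another on which it splits into a continuum. Constant coefficients behave differently, even in finite dimensions. On an open set of two-state plants, the equilibrium passes uniquely through a singular time with unbounded, square-integrable gains of order $|s-s_0|^{-1/3}$. On an open set of three-state plants, a suitable horizon carries a continuum of strictly attenuating equilibria with continuous gains.

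**Index Terms.** Infinite-dimensional systems, stochastic $H_2/H_\infty$ control, closed-loop Nash equilibrium, coupled Riccati equations, Fredholm index, genericity.

## I. Introduction

The Nash approach to mixed $H_2/H_\infty$ control assigns output energy to one player and disturbance attenuation to another. On a finite horizon, the design is computed by integrating two coupled Riccati equations backward from the terminal time. For a single bounded-real equation, a breakdown of this integration means that strict attenuation has been lost. For the coupled pair, its meaning is less clear.

The formulation is due to Limebeer, Anderson, and Hendel [2]. Chen and Zhang [3] added state-dependent noise, and Zhang, Zhang, and Chen [4] let the noise depend on both inputs. Sun and Yong [5] characterized closed-loop equilibria of finite-dimensional stochastic LQ games with square-integrable gains. When both inputs enter the diffusion, the two gains must be found simultaneously from a linear system. Its coefficient operator is called the *feedback block*.

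The closest work is that of Shen, Zhang, Meng, and Tang [1]. Building on Lü [6], they prove a verification theorem in Hilbert space, local solvability near the terminal time, and global solvability for one heat equation. They remark that positivity of the diagonal weights does not replace invertibility of the block. They also report that, in their computations, the achieved gain keeps a positive distance from the prescribed level near the end of the Riccati branch. Handwerker et al. [7] meet the same block in stationary games and analyze equilibria at which it is nonsingular.

The two observations in [1] suggest a question that, to our knowledge, has not been studied: *can the design break down before its attenuation reserve is used up, and can it do so robustly?* We obtain the following answers.

- **Generic continuation:** Suppose that the semigroup is compact, or that the control, disturbance, or observation space is finite-dimensional. Among bounded measurable time-varying coefficients, early breakdown is then confined to a meagre set (Theorem 11).
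- **Index obstruction:** For every other choice of generator and spaces, nonexistence and nonuniqueness each occur with positive reserve on an open set of such coefficients (Theorem 12). The condition above is therefore necessary and sufficient.
- **Constant coefficients:** In finite dimensions, a nondegenerate singularity of the block ends the bounded equilibrium, but the square-integrable one continues uniquely for some time (Theorem 14). This occurs on an open set of constant plants (Theorem 15). Another open set has a continuum of bounded equilibria (Theorem 16).
- **Heat-equation example:** For the example of [1], the gap between the achieved gain and the prescribed level does close at the exact end of the branch (Proposition 17).

Several tools are borrowed. Approximation by invertible operators through the polar decomposition is classical [8]; here the perturbation must also be self-adjoint. An index governs existence and uniqueness in a different setting, that of rational-expectations models [9]. The time changes in Section VI are standard for singular differential-algebraic equations [10], and the mechanism of Theorem 16 is that of a folded node [11].

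Section II recalls the model, and Section III formulates the continuation problem. Sections IV and V prove the two halves of the dichotomy. Section VI treats constant coefficients, Section VII returns to the heat equation, and Section VIII concludes.

## II. Preliminaries

### A. Functional Setting and System Model

Let $H,U,V,Z$ be nonzero real separable Hilbert spaces. Let $A$ generate a $C_0$-semigroup $S$ on $H$. Fix $T,\gamma>0$ and put $M_S=\sup_{[0,T]}\|S\|$. For a scalar Brownian motion $W$ and predictable square-integrable inputs, consider

$$dx=\big[(A+A_1)x+B_1u+C_1v\big]ds+\big[A_2x+B_2u+C_2v\big]dW,\qquad x(t)=\xi,$$

with output $z=(Mx,u)\in Z\times U$ and costs

$$J_2=\mathbb E\int_t^T\|z\|^2ds,\qquad J_1=\gamma^2\,\mathbb E\int_t^T\|v\|^2ds-J_2 .$$

An operator function is called *bounded* if it is strongly measurable and essentially bounded. A *plant* is a tuple $\mathfrak p=(A_1,A_2,B_1,B_2,C_1,C_2,M)$ of bounded functions on $[0,T]$. Plants form a Banach space $\mathcal P$ under the largest of the seven essential-supremum norms. This is the coefficient class of [1].

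For a bounded control gain $K$ on $[t,T]$, let $\mathcal L_K$ be the map $v\mapsto z$ with $u=Kx$ and $x(t)=0$. Its *margin* is

$$m(K;t)=\gamma^2-\|\mathcal L_K\|^2 .$$

The margin is continuous in $(\mathfrak p,K)$ by the standard state estimate. It is nondecreasing in $t$, because inputs can be extended by zero.

### B. Cost Operators and the Feedback Block

For a bounded feedback $\Theta=\binom KL$, put $F=A_1+B_1K+C_1L$ and $G=A_2+B_2K+C_2L$. Its *cost operators* $P=(P_1,P_2)$ are the unique bounded, strongly continuous, self-adjoint solutions of

$$P_i(s)=\int_s^TS(r-s)^*\,\mathfrak R_i(P,\Theta)(r)\,S(r-s)\,dr, \tag{1}$$

where the integrals are strong and

$$\begin{aligned}
\mathfrak R_1&=P_1F+F^*P_1+G^*P_1G-M^*M-K^*K+\gamma^2L^*L,\\
\mathfrak R_2&=P_2F+F^*P_2+G^*P_2G+M^*M+K^*K .
\end{aligned}$$

Write $\|P\|=\max_i\|P_i\|$. Set $\Lambda_U=I+B_2^*P_2B_2$, $\Lambda_V=\gamma^2I+C_2^*P_1C_2$, and

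$$\mathbb B(P)=\begin{pmatrix}\Lambda_U&B_2^*P_2C_2\\ C_2^*P_1B_2&\Lambda_V\end{pmatrix},\qquad
\mathbb S(P)=\begin{pmatrix}B_1^*P_2+B_2^*P_2A_2\\ C_1^*P_1+C_2^*P_1A_2\end{pmatrix}.$$

The stationarity equation is

$$\mathbb B(P)\,\Theta+\mathbb S(P)=0\quad\text{a.e.} \tag{2}$$

Let $\mathcal E_U,\mathcal E_V$ be the two rows of its left side. The mild quadratic identity [1, Lemma 8] gives, for deterministic $\xi$ and every admissible deviation $f$,

$$\begin{aligned}
J_2(s,\xi;Kx+f,Lx)&=\langle P_2(s)\xi,\xi\rangle+\mathbb E\int_s^T\big[2\langle f,\mathcal E_Ux\rangle+\langle\Lambda_Uf,f\rangle\big]dr,\\
J_1(s,\xi;Kx,Lx+f)&=\langle P_1(s)\xi,\xi\rangle+\mathbb E\int_s^T\big[2\langle f,\mathcal E_Vx\rangle+\langle\Lambda_Vf,f\rangle\big]dr .
\end{aligned} \tag{3}$$

The same holds for random $\xi$ after taking expectations. In particular, $P_2\ge0$ and $\Lambda_U\ge I$.

We use the bounded real lemma in the following form. It is [1, Lemma 14 and Theorem 15] applied to the loop closed by $K$.

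**Theorem 1** *(Bounded real lemma [1]).* Let $K$ be bounded on $[t,T]$. Then $m(K;t)>0$ if and only if, for some bounded $L$ and some $\delta>0$, the pair $(K,L)$ satisfies $\mathcal E_V=0$ and $\Lambda_V\ge\delta I$ a.e. In that case $\Lambda_V\ge m(K;t)I$ a.e., and $\langle P_1(s)\xi,\xi\rangle=\min_vJ_1(s,\xi;Kx,v)$.

## III. The Continuation Problem

### A. Equilibria and Designs

**Definition 2.** A bounded feedback $\Theta$ is an *equilibrium* on $[t,T]$ if, for every initial pair $(s,\xi)$ with $s\ge t$, its outcome minimizes $J_2$ over $u$ when $v=Lx$, and minimizes $J_1$ over $v$ when $u=Kx$. It is a *design* if also $m(K;t)>0$. A design is *nonsingular* if $\mathbb B(P)^{-1}$ exists a.e. and is bounded. For $t=T$, the empty feedback counts as a nonsingular design with margin $\gamma^2$.

**Lemma 3** *(Characterization).*

(a) Every equilibrium satisfies (2).

(b) A bounded feedback is a design if and only if (2) holds and $\Lambda_V\ge\delta I$ a.e. for some $\delta>0$. In that case, with $m=m(K;t)$,

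$$\Lambda_V\ge mI,\qquad 0\le-P_1\le P_2\le(1+\gamma^2/m)(-P_1). \tag{4}$$

*Proof.* (a) Let $x^*$ be the equilibrium state from $(s,\xi)$. Replace $f$ by $\varepsilon f$ in (3). The terms linear in $\varepsilon$ must vanish, so $\mathcal Ex^*=0$ a.e., where $\mathcal E=(\mathcal E_U,\mathcal E_V)$. Hence, for every $s$ and $\xi$,

$$\int_s^{s+h}\|\mathcal E(r)\xi\|^2dr\le\|\mathcal E\|_\infty^2\int_s^{s+h}\mathbb E\|x^*(r)-\xi\|^2dr=o(h).$$

Lebesgue differentiation and separability of $H$ give $\mathcal E=0$ a.e.

(b) Sufficiency follows from (3) and Theorem 1. Conversely, for a design, $P_1$ is the value operator in Theorem 1, so $\Lambda_V\ge mI$.

The functional $v\mapsto J_1(s,\xi;Kx,v)$ has quadratic part at least $m\|v\|^2$ and is minimal at $v^*=Lx^*$. Evaluating it at $v=0$ gives

$$0\ge\langle P_1(s)\xi,\xi\rangle+m\|v^*\|^2 .$$

Together with $\langle(P_1+P_2)(s)\xi,\xi\rangle=\gamma^2\|v^*\|^2$, this proves (4). ∎

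### B. Local Extension and Stability

Given a feedback on $[t,T]$, define its *predictor* by

$$\hat P^t_i(s)=S(t-s)^*P_i(t)S(t-s),\qquad s\le t.$$

For any bounded extension, (1) becomes

$$P_i(s)=\hat P_i^t(s)+\int_s^tS(r-s)^*\mathfrak R_iS(r-s)\,dr,\qquad\text{so}\quad\|P(s)-\hat P^t(s)\|=O(t-s). \tag{5}$$

**Lemma 4** *(Local extension).* Let a bounded feedback be given on $[t,T]$. Let $\vartheta(s,Q)$ be a feedback rule, defined for a.e. $s\in(t',t)$ on the tube $\|Q-\hat P^t(s)\|\le\theta$ and strongly measurable along strongly continuous $Q(\cdot)$. Suppose that $R$ bounds $\|\mathfrak p\|$, $\|P(t)\|$, $\|\vartheta\|$, and the Lipschitz constant of $\vartheta$ in $Q$. There is $h=h(R,\theta)>0$ such that, if $t-t'\le h$, the feedback extends to $[t',T]$ with $P$ in the tube and $\Theta=\vartheta(\cdot,P)$ on $(t',t)$.

*Proof.* On the tube, $\mathfrak R(Q,\vartheta(\cdot,Q))$ is bounded and Lipschitz with a constant $C(R,\theta)$. If $M_S^2Ch\le\min(\theta,\tfrac12)$, the right side of the integral equation in (5) is a contraction of the strongly continuous self-adjoint pairs in the tube. This is the argument of [1, Theorem 20], centered at the predictor. ∎

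**Lemma 5** *(Uniqueness and persistence).* A nonsingular design is the only equilibrium on its interval. Moreover, there are $r,C>0$ such that every plant with $\|\mathfrak p'-\mathfrak p\|<r$ has a nonsingular design on the same interval, with

$$\|P'-P\|_\infty+\|\Theta'-\Theta\|_\infty\le C\|\mathfrak p'-\mathfrak p\|.$$

The constants depend only on bounds for $\mathfrak p$, $P$, $\Lambda_V^{-1}$, and $\mathbb B^{-1}$.

*Proof.* If $\tilde\Theta$ is another equilibrium, Lemma 3(a) gives

$$\mathbb B(P)(\tilde\Theta-\Theta)=\big(\mathbb B(P)-\mathbb B(\tilde P)\big)\tilde\Theta+\mathbb S(P)-\mathbb S(\tilde P).$$

Therefore

$$\|\mathfrak R(\tilde P,\tilde\Theta)-\mathfrak R(P,\Theta)\|\le C(1+\|\tilde\Theta\|)^2\|\tilde P-P\|. \tag{6}$$

Gronwall's inequality yields $\tilde P=P$, and then $\tilde\Theta=\Theta$.

For persistence, take a tube about $P(\cdot)$ and a ball about $\mathfrak p$ on which $\mathbb B$ is uniformly invertible and $\Lambda_V$ is uniformly positive. There $\mathfrak R(Q,-\mathbb B(Q)^{-1}\mathbb S(Q))$ is Lipschitz in $Q$ and in the plant. The Picard iterates for $\mathfrak p'$, started at $P$, have increments at most $\|\mathfrak p'-\mathfrak p\|(CT)^j/j!$. For small $\|\mathfrak p'-\mathfrak p\|$ they stay in the tube and converge. Lemma 3(b) applies to the limit. ∎

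### C. Attenuation Reserve

By Lemma 5, the nonsingular designs of a plant are restrictions of a single branch. Since the coefficients may jump, so may the margin. We therefore measure what remains just beyond the current interval.

**Definition 6.** The *reserve* of a nonsingular design on $[t,T]$, $t>0$, is

$$\rho(t)=\sup\big\{m(\tilde K;t'):\ 0\le t'<t,\ \tilde K\text{ bounded},\ \tilde K=K\text{ on }[t,T]\big\}.$$

A plant is *complete* if it has a nonsingular design on $[0,T]$, or if for every $\eta>0$ it has a nonsingular design with reserve less than $\eta$.

Suppose that a plant has a nonsingular design on $[t,T]$ with $\rho(t)>0$. The plant has

- a *dead end* at $t$ if there is no equilibrium on $[t',T]$ for any $t'<t$;
- a *fork* at $t$ if there is a continuum of designs on $[t',T]$ for every $t'<t$ close to $t$.

Along the branch, $\rho(t'')\ge m(K;t)\ge\rho(t)$ for $t''>t$. Hence a plant with a dead end or a fork is not complete.

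The reserve is controlled by the predicted disturbance weight

$$\omega(t)=\lim_{t'\uparrow t}\ \operatorname*{ess\,inf}_{t'<s<t}\ \min\operatorname{spec}\Lambda_V(\hat P^t(s)).$$

**Lemma 7** *(Reserve bound).* One has $\rho(t)\le\max\{\omega(t),0\}$.

*Proof.* Let $\tilde K$ extend $K$ with margin $m>0$, and let $\tilde P_1$ be its value operator from Theorem 1. Then $\tilde P_1(t)=P_1(t)$ and $\gamma^2I+C_2^*\tilde P_1C_2\ge mI$ a.e. By (5), $\omega(t)\ge m$. ∎

## IV. Generic Continuation Under Compactness

**Assumption 8.** Either $S(s)$ is compact for every $s>0$, or at least one of $U,V,Z$ is finite-dimensional.

This includes the case $\dim H<\infty$. Since $\Lambda_U\ge I$, invertible triangular factors reduce $\mathbb B$ to $\Lambda_U\oplus\Sigma$, where

$$\Sigma=\Lambda_V-C_2^*P_1B_2\,\Lambda_U^{-1}B_2^*P_2C_2 . \tag{7}$$

**Lemma 9** *(Compact coupling).* Under Assumption 8, let a nonsingular design be given on $[t,T]$. Then $\Sigma-\Lambda_V$, evaluated at $\hat P^t(s)$, is compact for a.e. $s<t$.

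*Proof.* This is immediate if $U$ or $V$ is finite-dimensional. If $S$ is compact, so is $\hat P^t_i(s)$.

Let $\dim Z<\infty$. In $K^*K$ and $L^*L$, substitute $\Theta=-\mathbb B^{-1}\mathbb S(P)$ for the right-hand factor. Regard $F,G,K^*,L^*,\mathbb B^{-1}$ as given bounded functions. Then (1) is a linear Volterra equation for $P$ with sources $\mp M^*M$. Its linear part is a finite sum of left and right multiplications by bounded operators.

The source has trace norm at most $\|M\|_\infty^2\dim Z$. Trace-norm bounds pass through strong integrals, as one sees by testing against finite-rank contractions. Thus the $j$th term of the Volterra series has trace norm at most $(CT)^j/j!$. It follows that $P_i(t)$ is of trace class, and $\hat P_i^t(s)$ is compact. ∎

We shall regularize $\Sigma$ by changing the disturbance weight, so the perturbation has to be self-adjoint. The bound must also be independent of the compact part, since otherwise the continuation steps could shrink to zero.

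**Lemma 10** *(Self-adjoint regularization).* Let $\Sigma\in\mathcal L(V)$ be Fredholm of index zero, with $\|\Sigma\|\le R$. There is $E=E^*$ with $E^2=I$ such that

$$\|(\Sigma+\varepsilon E)^{-1}\|\le4R/\varepsilon^2\qquad(0<\varepsilon\le R).$$

If $\Sigma(\cdot)$ is strongly measurable, $E(\cdot)$ can be chosen strongly measurable.

*Proof.* Since $\dim\ker\Sigma=\dim\ker\Sigma^*$, we can write $\Sigma=O|\Sigma|$ with $O$ orthogonal. Put $E=\operatorname{sgn}(O+O^*)$, with $\operatorname{sgn}0=1$. This operator commutes with $O$. Hence $Q=O^*E$ is orthogonal, and

$$Q+Q^*=|O+O^*|\ge0,\qquad \Sigma+\varepsilon E=O(|\Sigma|+\varepsilon Q).$$

For a unit vector $y$, let $r=\|(|\Sigma|+\varepsilon Q)y\|$. Pairing with $y$ gives $\langle|\Sigma|y,y\rangle\le r$, so $\||\Sigma|y\|^2\le Rr$. Consequently,

$$\varepsilon=\|\varepsilon Qy\|\le r+\sqrt{Rr},$$

which forces $r\ge\varepsilon^2/(4R)$. The same estimate holds for the adjoint $|\Sigma|+\varepsilon Q^*$. This proves invertibility and the bound.

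Bounded Borel functions of a bounded, strongly measurable self-adjoint family are strongly measurable. Hence so are the two kernel projections and the partial isometry $\operatorname{s-lim}_j\Sigma(|\Sigma|+1/j)^{-1}$. Gram–Schmidt, applied to the projections of a fixed basis, gives measurable orthonormal bases of the two kernels. Matching these bases defines a strongly measurable $O$, and therefore a strongly measurable $E$. ∎

**Theorem 11** *(Generic completeness).* Under Assumption 8, the complete plants contain a dense $G_\delta$ subset of $\mathcal P$.

*Proof.* For $0<\eta<\gamma^2$, let $\mathcal O_\eta$ be the set of plants having a nonsingular design either on $[0,T]$, or on some $[t,T]$, $t>0$, with

$$\min\{m(K;t),\omega(t)\}<\eta .$$

For fixed $t$, both quantities are continuous in the plant by Lemma 5, so $\mathcal O_\eta$ is open. By Lemma 7, a plant lying in $\mathcal O_\eta$ for a sequence $\eta\to0$ is complete. By Baire's theorem, it suffices to prove that $\mathcal O_\eta$ is dense.

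Fix $\mathfrak p$ and $0<\varepsilon\le\eta/8$. We modify $C_1,C_2$ backward in time. At each stage, the current plant equals $\mathfrak p$ on $[0,t)$ and has a nonsingular design on $[t,T]$. Start with $t=T$, and stop once the current plant lies in $\mathcal O_\eta$. Until then, $t>0$, $m(K;t)\ge\eta$, and $\omega(t)\ge\eta$.

**Step 1: large values.** Suppose $\|P_1(t)\|>4\gamma^2/\varepsilon^2$. Choose unit vectors $e\in H$ and $f\in V$ with $\langle-P_1(t)e,e\rangle>4\gamma^2/\varepsilon^2$. Consider the seminorms $|y|_s^2=\langle-\hat P_1^t(s)y,y\rangle$.

For a.e. $s<t$ near $t$, strong continuity gives $\varepsilon|e|_s\ge2\gamma$, while $\omega(t)>0$ gives $|C_2f|_s\le\gamma$. Replace $C_2$ on $[0,t)$ by $C_2'=C_2+\varepsilon\langle\cdot,f\rangle e$. Then $|C_2'f|_s\ge\gamma$ for these $s$. Thus $\omega(t)\le0$ for the new plant, and the construction stops.

**Step 2: a step of uniform length.** Otherwise, (4) gives

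$$\|P(t)\|\le(1+\gamma^2/\eta)\,4\gamma^2/\varepsilon^2 .$$

All constants below depend only on $\mathfrak p,\eta,\varepsilon$ and the fixed data, and not on the stage.

Let $t^-\in[0,t)$ be the least number such that $\Lambda_V(\hat P^t(s))\ge\frac\eta4I$ a.e. on $(t^-,t)$. On this interval $\Sigma(\hat P^t(s))$ is uniformly bounded. By Lemma 9 it is Fredholm of index zero. Take $E(s)$ from Lemma 10 and put

$$N=(I+\varepsilon\gamma^{-2}E)^{-1/2},\qquad C_i'=C_iN .$$

Since $N(\gamma^2I+\varepsilon E)N=\gamma^2I$, the new block is

$$\mathbb B'=\begin{pmatrix}I&0\\0&N\end{pmatrix}\left[\mathbb B+\begin{pmatrix}0&0\\0&\varepsilon E\end{pmatrix}\right]\begin{pmatrix}I&0\\0&N\end{pmatrix}.$$

The bracket has Schur complement $\Sigma+\varepsilon E$. At the predictor, $\mathbb B'$ therefore has a uniformly bounded inverse, and $\Lambda_V'=N(\Lambda_V+\varepsilon E)N\ge\frac\eta9I$.

Choose $\theta>0$ so that both bounds hold, up to a factor of two, on the tube of radius $\theta$. Require also $M_S^2\|\mathfrak p\|^2\theta\le\eta/4$. Let $h$ be given by Lemma 4 for the rule $\vartheta=-(\mathbb B')^{-1}\mathbb S'$. Put $t'=\max\{t^-,t-h\}$, and use the new coefficients on $[t',t)$ only. By Lemma 3(b), the resulting plant has a nonsingular design on $[t',T]$.

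**Step 3: termination.** Suppose $t'=t^->0$. By minimality, $\Lambda_V(\hat P^t)\ge\frac\eta4I$ fails on a set of positive measure in every left neighborhood of $t'$. Also,

$$\|\hat P^{t'}(s)-\hat P^t(s)\|\le M_S^2\theta\qquad(s\le t').$$

Hence $\omega(t')\le\eta/2$, and the construction stops. In the remaining cases $t'=0$ or $t'=t-h$, so there are finitely many stages.

Each time point is modified at most once, and $\|N-I\|\le\varepsilon/\gamma^2$. The final plant lies in $\mathcal O_\eta$, within distance $\varepsilon\max\{1,\|\mathfrak p\|/\gamma^2\}$ of $\mathfrak p$. ∎

## V. The Index Obstruction

The examples below rest on one scalar solution. Take $dx=\gamma v\,ds$ and $M=1$, and write $\tau=T-s$, $X=-P_1$, $Y=P_2$. Equations (1)–(2) become $X'=1+X^2$ and $Y'=1+2XY$. Thus, for $0<\tau<\pi/2$,

$$X=\tan\tau,\qquad Y=g(\tau):=\tfrac12(\tau\sec^2\tau+\tan\tau)>\tan\tau . \tag{8}$$

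A coordinate with no input has $X=Y=\tau$. The two players therefore weigh these two coordinates in different proportions.

**Theorem 12** *(Robust dead ends and forks).* If Assumption 8 fails, then $\mathcal P$ contains a nonempty open set of plants with a dead end and a nonempty open set of plants with a fork.

*Proof.* Identify $U=V=\ell^2$ and $Z=\mathcal H:=\ell^2\times\ell^2$.

**Step 1: removal of the generator.** Some $S(t_0)$ with $0<t_0\le T$ is not compact. Then $|S(t_0)|$ has an infinite-dimensional spectral subspace on which it is bounded below. Hence there are bounded operators $\iota:\mathcal H\to H$ and $\Gamma:H\to\mathcal H$ with $\Gamma S(t_0)\iota=I$. For $t_1=T-t_0\le s\le T$, put

$$\Phi(s)=S(s-t_1)\iota,\qquad\Psi(s)=\Gamma S(T-s).$$

Then $\Psi(s)\Phi(s)=I$, and $\Psi(r)S(r-s)=\Psi(s)$ for $r\ge s$.

Consider a model plant on $\mathcal H$ with zero generator, $\tilde A_1=\tilde A_2=0$, and $\tilde M=I$. Define a plant on $H$ by

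$$A_1=A_2=0,\qquad B_i=\Phi\tilde B_i,\qquad C_i=\Phi\tilde C_i,\qquad M=\Psi$$

on $[t_1,T]$, and by zero before $t_1$. If $(\tilde P,\tilde\Theta)$ solves (1)–(2) for the model, substitution shows that $P_i=\Psi^*\tilde P_i\Psi$ and $\Theta=\tilde\Theta\Psi$ solve them on $H$. The predictors correspond in the same way. Moreover, $\mathbb B=\tilde{\mathbb B}$ and $\mathbb S=\tilde{\mathbb S}\Psi$.

**Step 2: a block of index $-1$.** Fix $0<\tau_1<\min\{t_0,\pi/2\}$ and $t=T-\tau_1$. On $[t,T]$, let $\tilde C_1v=(0,\gamma v)$, and let the other input operators vanish. The block is $\operatorname{diag}(I,\gamma^2I)$. By (8), there is a nonsingular design with

$$-\tilde P_1(t)=\operatorname{diag}(\tau_1I,\tan\tau_1\,I),\qquad\tilde P_2(t)=\operatorname{diag}(\tau_1I,g(\tau_1)I).$$

Put $\Delta=(-\tilde P_1(t))^{-1/2}$ and $\alpha=(\tan\tau_1/g(\tau_1))^{1/2}\in(0,1)$. Let $\mathsf T$ be the unilateral shift, and let $2c^2=\gamma^2-\delta$. On $[t_1,t)$, set

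$$\tilde B_1u=\Delta(u,0),\quad\tilde C_1v=\Delta(0,v),\quad\tilde B_2u=\Delta(u,\alpha u),\quad\tilde C_2v=c\,\Delta(v,\mathsf Tv).$$

At the predictor, $\tilde{\mathbb S}=\operatorname{diag}(I,-I)\Delta^{-1}$, and the block is the constant operator

$$\mathbb B_0=\begin{pmatrix}3I&c(I+\alpha^{-1}\mathsf T)\\-c(I+\alpha\mathsf T^*)&\delta I\end{pmatrix},\qquad
\Sigma_0=\delta I+\frac{c^2}{3}(I+\alpha\mathsf T^*)(I+\alpha^{-1}\mathsf T).$$

The factor $I+\alpha\mathsf T^*$ is invertible. The factor $I+\alpha^{-1}\mathsf T$ is bounded below, and its cokernel is spanned by $((-\alpha)^j)_{j\ge0}$. Fix $\delta>0$ so small that $\mathbb B_0$ is Fredholm of index $-1$. No operator near $\mathbb B_0$ is then surjective. On the other hand, $\mathbb S$ has the uniformly bounded right inverse $\Phi\tilde{\mathbb S}^{-1}$.

**Step 3: dead ends.** By Lemma 5, each nearby plant has a nonsingular design on $[t,T]$, and its predictor is uniformly close to the one above. Suppose it had an equilibrium on $[t',T]$ with $t'<t$. This equilibrium would agree with the design on $[t,T]$.

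By (5), for a.e. $s<t$ near $t$, the operator $\mathbb S(P(s))$ would be surjective and $\mathbb B(P(s))$ would not. This contradicts (2).

The reserve is nevertheless positive. At the predictor, $\Lambda_V\ge\frac\delta2I$ on $(t_1,t)$. Apply Lemma 4 to the rule that sets $K=0$ and solves $\mathcal E_V=0$ for $L$. By Theorem 1, the resulting extension of $K$ has positive margin.

**Step 4: forks.** Move the shift to the control channel:

$$\tilde B_2u=\Delta(u,\alpha\mathsf Tu),\qquad\tilde C_2v=c\,\Delta(v,v).$$

Now $\Sigma_0=\delta I+\frac{c^2}3(I+\alpha\mathsf T)(I+\alpha^{-1}\mathsf T^*)$. For small $\delta$, the block $\mathbb B_0$ and all nearby operators are surjective with one-dimensional kernel. The right inverse $\mathbb B^+=\mathbb B^*(\mathbb B\mathbb B^*)^{-1}$ is Lipschitz near $\mathbb B_0$.

For each nearby plant, apply Lemma 4 on a small tube to the rules

$$\vartheta_\beta=-\mathbb B^+\mathbb S+\beta\,(I-\mathbb B^+\mathbb B)\Psi,\qquad0\le\beta\le1 .$$

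By Lemma 3(b), these give designs on a common interval that starts before $t$. Suppose the designs for $\beta$ and $\beta'$ agree on some $[t',T]$ with $t'<t$. Their cost operators then agree, so $(\beta-\beta')(I-\mathbb B^+\mathbb B)\Psi=0$ a.e. on $(t',t)$. Since $\Psi$ maps onto $U\times V$, it follows that $\beta=\beta'$. ∎

Theorems 11 and 12 give the main result.

**Corollary 13** *(Dichotomy).* For fixed $A,H,U,V,Z,T,\gamma$, the following are equivalent:

1. Assumption 8 holds.
2. The complete plants are residual in $\mathcal P$.
3. The complete plants are dense in $\mathcal P$.

When $U,V,Z$ are infinite-dimensional, these statements hold for the Dirichlet heat semigroup on a bounded domain. They fail for every $C_0$-group on an infinite-dimensional space, including the wave group.

## VI. Singular Blocks for Constant Coefficients

The perturbation in Theorem 11 varies with time. This section shows that such variation cannot be avoided.

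All spaces are now finite-dimensional, the coefficients are constant, and $A$ is absorbed into $A_1$. Open sets refer to the space of constant coefficients. A prime denotes $d/d\tau$, where $\tau=T-s$, so (1) reads $P'=\mathfrak R(P,\Theta)$, $P(0)=0$.

### A. Passage Through a Singular Block

An *$L^2$-equilibrium* is defined as in Definition 2, but with square-integrable $\Theta$, as in [5]. For such gains, the state in (3) satisfies $\mathbb E\sup|x|^2\le C(|\xi|^2+\|f\|^2)$, and Itô's formula gives (3). Three earlier facts carry over.

- Equation (2) is necessary. Take expectations in $\mathcal Ex^*=0$ and use that $\xi\mapsto\mathbb Ex^*(r)$ is invertible.
- Equation (2) and $\Lambda_V\ge\delta I$ give an equilibrium with positive margin. Indeed, $\|Lx+f\|\le C\|f\|$ when $\xi=0$.
- A nonsingular design is the only $L^2$-equilibrium on its interval, since the coefficient in (6) is integrable.

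Put $d=\det\mathbb B$ and $\mathsf N=-\operatorname{adj}(\mathbb B)\,\mathbb S$. Because $\mathfrak R$ is quadratic in $\Theta$,

$$\mathcal V(P)=d^2\,\mathfrak R(P,\mathsf N/d)$$

is a polynomial vector field.

**Theorem 14** *(Square-integrable passage).* Suppose the nonsingular branch exists for $\tau<\tau_0$ and converges to $\bar P$ as $\tau\uparrow\tau_0$, where

$$\Lambda_V(\bar P)>0,\qquad d(\bar P)=0,\qquad\mathsf N(\bar P)\ne0 .$$

Then no horizon $T\ge\tau_0$ has a bounded equilibrium. For some $h>0$, every horizon $T\in[\tau_0,\tau_0+h]$ has exactly one $L^2$-equilibrium, and its margin is positive. For some integer $k\ge1$,

$$\|\Theta(\tau)\|\asymp|\tau-\tau_0|^{-k/(2k+1)}\qquad(\tau\to\tau_0).$$

One has $k=1$ exactly when $Dd(\bar P)\,\mathcal V(\bar P)\neq0$.

*Proof.* At $\bar P$,

$$\mathcal V_1+2\mathcal V_2=\mathsf N^\top\Big[\operatorname{diag}(I,\gamma^2I)+(B_2\ C_2)^\top(\bar P_1+2\bar P_2)(B_2\ C_2)\Big]\mathsf N .$$

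This is nonzero by (4). Take a flow box for $\mathcal V$ about $\bar P$ in which $\mathsf N\ne0$ and $\Lambda_V>0$. Let $\phi(r)$ be the orbit with $\phi(0)=\bar P$.

Inside the box, (2) implies $d\,\Theta=\mathsf N$. Thus any solution has $d\ne0$ and $P'=\mathcal V/d^2$ a.e., and its transverse flow-box coordinates are constant. Hence both the incoming branch and any $L^2$ continuation have the form $P=\phi(r(\tau))$, with

$$\tau-\tau_0=\int_0^{r(\tau)}d(\phi(r))^2\,dr . \tag{9}$$

The analytic function $d\circ\phi$ is nonzero on the incoming branch, so it vanishes at $0$ to a finite order $k$. The integral in (9) is then strictly increasing in its upper limit. This determines $r(\tau)$ on both sides of $\tau_0$, with $|r|\asymp|\tau-\tau_0|^{1/(2k+1)}$.

Conversely, (9) defines an absolutely continuous solution with $\Theta=\mathsf N/d$, and

$$\int\|\Theta\|^2d\tau=\int\|\mathsf N\|^2dr<\infty .$$

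The three facts above give the remaining assertions. ∎

### B. A Reference Plant

Rescaling $C_1,C_2$ reduces any level to $\gamma=1$. Let $U=\mathbb R$, and write the disturbance as $(v,w)\in\mathbb R^2$. On $\mathbb R^2$, with $M=I$, consider

$$dx=e_2w\,ds+(bu+cv)\,dW,\qquad b=(1,-\tfrac23)^\top,\quad c=c_0(1,1)^\top,\quad c_0>0.$$

Write $X=-P_1$ and $Y=P_2$, and identify $P$ with $(X,Y)$. The block is

$$\begin{pmatrix}\Lambda_U&-p\\-q&\Lambda\end{pmatrix}\oplus1,\qquad\Lambda_U=1+b^\top Yb,\quad\Lambda=1-c^\top Xc,\quad p=-b^\top Yc,\quad q=b^\top Xc .$$

Put $\sigma=\Lambda-pq/\Lambda_U$, so that $d=\Lambda_U\sigma$. By (8), there is a reference solution with $u=v=0$:

$$X^0=\operatorname{diag}(\tau,\tan\tau),\qquad Y^0=\operatorname{diag}(\tau,g(\tau)).$$

Along it, $\sigma=1-c_0^2\varphi(\tau)$, where

$$\varphi=\tau+\tan\tau+\frac{(\frac23g-\tau)(\tau-\frac23\tan\tau)}{1+\tau+\frac49g}.$$

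At $\tau=\pi/4$, the two factors in the numerator are $\frac13-\frac\pi{12}$ and $\frac\pi4-\frac23$. Both are positive. Choose $c_0^{-2}$ to be a regular value of $\varphi|_{[0,\pi/4]}$ in the interval $(1+\frac\pi4,\varphi(\frac\pi4))$.

Then $\Lambda>0$ on $[0,\pi/4]$, and $\sigma$ has a first zero $\tau_0<\pi/4$ with $\sigma'(\tau_0)=-\sigma_1<0$. Denote the reference point at that time by $P^*$. There $pq=\Lambda_U\Lambda>0$ and $p+q=\frac23c_0(g-\tan\tau_0)>0$, so $p,q>0$.

Now add a drift $\hat bu+\hat cv$. Write $v=\lambda^\top x$, $\nu=p/\Lambda_U$, and $\mu=q/\Lambda_U$. Stationarity gives $w=e_2^\top Xx$, $u=(\nu\lambda-Y\hat b/\Lambda_U)^\top x$, and

$$\sigma\lambda+\ell=0,\qquad\ell=\mu Y\hat b-X\hat c . \tag{10}$$

Substitution of $u$ and $w$ into $\mathfrak R$ yields

$$(X,Y)'=f_0(P)+(a_X,a_Y)\,\lambda\lambda^\top+O\big(\epsilon_P(|\lambda|+\epsilon_P)\big). \tag{11}$$

Here $f_0$ is the vector field for $u=v=0$, and $\epsilon_P=|X\hat b|+|Y\hat b|+|X\hat c|+|Y\hat c|$. The remainder is affine in $\lambda$, and

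$$a_X=\nu^2-1+(\nu b+c)^\top X(\nu b+c),\qquad a_Y=\nu^2+(\nu b+c)^\top Y(\nu b+c).$$

At $P^*$ we have $q\nu=\Lambda$, so $a_X=(1+b^\top Xb)\nu^2+\Lambda$. Thus

$$\mu>0,\qquad0<a_X<a_Y\qquad\text{at }P^*. \tag{12}$$

### C. Robust Cube-Root Singularities

**Theorem 15** *(Unbounded equilibrium gains).* Let $H=Z=V=\mathbb R^2$ and $U=\mathbb R$. On a nonempty open set of constant plants, the hypotheses of Theorem 14 hold with $k=1$.

*Proof.* Let $n=(2,3)^\top$, so that $b^\top n=0$ and $c^\top n\ne0$. Take $\hat c=0$ and $\hat b=\varepsilon Y^0(\tau_0)^{-1}n$. By (10), for $P$ near $P^*$ the vector $\lambda$ is nearly parallel to $n$.

The variation $(a_X,a_Y)nn^\top$ leaves $\Lambda_U,p,q$ unchanged. It changes $\sigma$ at the rate $-a_X(c^\top n)^2<0$. Also, $D\sigma\,f_0=-\sigma_1$ at $P^*$. By (11), there is a neighborhood of $P^*$ in which, for all small $\varepsilon$ and wherever $\sigma\neq0$,

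$$\sigma'\le-c_1(1+|\lambda|^2),\qquad|P'|\le c_2(1+|\lambda|^2).$$

The neighborhood and the positive constants $c_1,c_2$ do not depend on $\varepsilon$.

Fix $\tau_1<\tau_0$ close to $\tau_0$, and then take $\varepsilon>0$ small. Up to $\tau_1$, the branch stays close to the reference solution. After $\tau_1$, its length is at most $(c_2/c_1)\sigma(P(\tau_1))$ while $\sigma>0$. It therefore stays in the neighborhood and converges in finite time to a point with $\sigma=0$.

At this point $\ell\neq0$ and $\mathcal V=\Lambda_U^2(a_X,a_Y)\ell\ell^\top$. Hence $Dd\,\mathcal V<0$, and in particular $\mathsf N\ne0$.

Thus the orbit of $\mathcal V$ from $0$ first meets $\{d=0\}$ transversally, after a compact arc on which $\Lambda_V>0$. This property persists under small changes of all coefficients. ∎

### D. Robust Nonuniqueness

**Theorem 16** *(A continuum of designs).* Let $H=Z=\mathbb R^3$, $V=\mathbb R^2$, and $U=\mathbb R$. There are $T>0$ and a nonempty open set of constant plants, each of which has a continuum of designs on $[0,T]$ with continuous gains.

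*Proof.* Extend the reference plant by

$$dx_3=(-ax_3+b_3u+v)\,ds,\qquad M=I,$$

where $a$ will be large. Equations (10)–(11) hold with $b,c$ extended by zero, $\hat b=b_3e_3$, and $\hat c=e_3$. The parameter $a$ occurs only in $f_0$. By (12), we can choose $b_3$ so that, at $P^*$,

$$\kappa_0:=1-\mu b_3>0,\qquad\kappa_2:=\mu b_3a_Y-a_X>0 .$$

**Step 1: arrival with bounded gains.** For $\tau<\tau_0$, the equations preserve the form $X=X^0\oplus X_3$, $Y=Y^0\oplus Y_3$, $\lambda=le_3$. We have $0\le X_3\le Y_3$ by (4), and $\sigma l=X_3-\mu b_3Y_3$ by (10). Equation (11) gives

$$Y_3'=1-2aY_3+a_Yl^2+O\big(Y_3(|l|+Y_3)\big),$$

and the same equation for $X_3$, with $a_X$ in place of $a_Y$ and the same remainder bound. Differentiating the constraint yields

$$\sigma l'=\chi(\tau,l)-2a\sigma l+O\big(Y_3(1+|l|+Y_3)\big), \tag{13}$$

where

$$\chi(\tau,l)=1-\mu b_3-\sigma'l-(\mu b_3a_Y-a_X)l^2 .$$

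The implied constants do not depend on $a$.

Let $l_0$ be the positive root of $\chi(\tau_0,l)=\kappa_0+\sigma_1l-\kappa_2l^2$. Fix $\bar l>l_0$ and $\tau_1\in(0,\tau_0)$ such that $\chi(\tau,0)>0>\chi(\tau,\bar l)$ on $[\tau_1,\tau_0]$.

On $[0,\tau_1]$ we have $l=O(Y_3)$. Hence, as $a\to\infty$, the solution exists there, and both $X_3(\tau_1)$ and $Y_3(\tau_1)$ equal $(1+o(1))/(2a)$. In particular, $0<l(\tau_1)<\bar l$ for large $a$.

Put $C_0=1+\bar l^{\,2}\max_{[\tau_1,\tau_0]}a_Y$. For large $a$, the displayed equations point strictly inward on the faces $l=0$, $l=\bar l$, and $Y_3=C_0/a$ of the region

$$0\le l\le\bar l,\qquad Y_3\le C_0/a .$$

The solution therefore stays in this region on $[\tau_1,\tau_0)$. For fixed $a$, the derivative $P'$ is bounded. So $P$ has a limit $P^a$ at $\tau_0$, whose third diagonal entries are $O(1/a)$.

As $\tau\uparrow\tau_0$, the right side of (13) converges uniformly on $[0,\bar l]$ to a quadratic polynomial in $l$. Its coefficients are within $O(1/a)$ of those of $\chi(\tau_0,\cdot)$. It has one root $l_a$ in $[0,\bar l]$, where its sign changes from positive to negative. Since $\int^{\tau_0}d\tau/\sigma=\infty$, it follows that $l\to l_a$. Moreover, $l_a\to l_0$ as $a\to\infty$.

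**Step 2: the limit is a node.** For every constant plant near this one, the gains of $u$ and $w$ can still be eliminated from (2). This leaves

$$P'=f(P,\lambda),\qquad\sigma(P)\lambda+\ell(P)=0,\qquad\lambda\in\mathbb R^3,$$

with $f,\sigma,\ell$ smooth in their arguments and in the coefficients. Put $\psi=-(D\sigma\,f)\lambda-D\ell\,f$, and consider

$$\frac{dP}{dr}=\sigma f,\qquad\frac{d\lambda}{dr}=\psi . \tag{14}$$

The quantity $\sigma\lambda+\ell$ is a first integral of (14). Where it vanishes and $\sigma\ne0$, the time change $d\tau=\sigma\,dr$ identifies orbits of (14) with solutions of (1)–(2).

By Step 1, the branch converges as $r\to\infty$ to $\zeta=(P^a,l_ae_3)$. Hence $\zeta$ is a rest point, and $D\sigma\,f=-\sigma_1$ there.

The matrix $\partial_\lambda\psi$ does not contain $a$ explicitly, since $\sigma$ depends only on the upper $2\times2$ blocks of $X$ and $Y$. By (10)–(11), as $a\to\infty$, the matrix $\partial_\lambda\psi(\zeta)$ tends to the Jacobian at $l_0e_3$ of

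$$\lambda\longmapsto\sigma_1\lambda-q_2(\lambda_1,\lambda_2)\lambda-\kappa_2\lambda_3\lambda,$$

where $q_2=D\sigma[(a_X,a_Y)\lambda\lambda^\top]$ is a quadratic form. This Jacobian is

$$\operatorname{diag}(\sigma_1-\kappa_2l_0,\ \sigma_1-\kappa_2l_0,\ \sigma_1-2\kappa_2l_0).$$

It is negative definite, because $\sigma_1-\kappa_2l_0=-\kappa_0/l_0$. Fix $a$ so large that $\partial_\lambda\psi(\zeta)$ is Hurwitz.

**Step 3: departure.** Treat the plant coefficients as additional constant coordinates in (14). Near $\zeta$, the rest points form the manifold $\mathcal Z=\{\sigma=0,\psi=0\}$ of codimension four. Along (14),

$$\frac{d\sigma}{dr}=(D\sigma\,f)\,\sigma,\qquad\frac{d\psi}{dr}=(\partial_\lambda\psi)\,\psi+(\partial_P\psi\,f)\,\sigma .$$

All four normal eigenvalues therefore have negative real part.

By the stable-fiber theorem for a normally attracting manifold of rest points [12], a neighborhood of $\zeta$ is filled by the four-dimensional stable manifolds of points of $\mathcal Z$. These have uniform size and are transverse to $\mathcal Z$. Each is thus parametrized by $(\sigma,\psi)$.

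The branch of every sufficiently close plant enters this neighborhood. It reaches a point $\zeta'\in\mathcal Z$ at a time $\tau_0'$ close to $\tau_0$, since $d\sigma/d\tau$ is close to $-\sigma_1$ there. By continuity, the first integral vanishes at $\zeta'$, and hence on its whole stable manifold.

Fix a small $\sigma_*>0$. On that stable manifold, take the points with $\sigma=-\sigma_*$ and $|\psi|<\sigma_*$. They lie on distinct orbits, because $\sigma$ is strictly monotone along each orbit.

On $\{\sigma<0\}$, the time change reverses direction. In the time $\tau$, each of these orbits therefore *leaves* $\zeta'$, and it exists for a time at least $\sigma_*/(2\sigma_1)$. Joining it to the incoming branch gives a continuous solution $(P,\lambda)$ of (1)–(2) with $\Lambda_V>0$. By Lemma 3(b), this is a design.

Distinct orbits give distinct gains, since the gains determine $(P,\lambda)$. After shrinking the set of plants, $T=\tau_0+\sigma_*/(4\sigma_1)$ serves for all of them. ∎

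## VII. The Stochastic Heat Equation Revisited

In the example of [1], $A$ is the Dirichlet Laplacian on $L^2(0,1)$. All other coefficients are multiples of the identity, with $B_2=0.5I$ and $C_2=0.3I$. Fix $T$, and let $\mathcal G$ be the set of levels $\gamma$ that admit a nonsingular design on $[0,T]$.

A change of level amounts to rescaling $C_1,C_2$, so $\mathcal G$ is open by Lemma 5. It contains $0.09$ by [1, Theorem 22] and the determinant bound in its proof.

**Proposition 17** *(Closing of the gap).* If $\gamma_c>0$ is a boundary point of $\mathcal G$, then $\gamma-\|\mathcal L_K\|\to0$ as $\gamma\to\gamma_c$ within $\mathcal G$.

*Proof.* Reflection in any eigenfunction of $A$ preserves (1)–(2). By uniqueness, $P_1$ and $P_2$ commute with these reflections and are therefore diagonal.

Let $p_1\le0\le p_2$ be their entries in one mode, and let $m$ be the margin. The modal block has determinant

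$$\Lambda_U\Lambda_V-(0.15)^2p_1p_2\ge m .$$

Also, $\Lambda_V\ge0$ gives $\|P_1\|\le\gamma^2/(0.3)^2$, and (4) then bounds $P_2$.

Suppose $m\ge m_0>0$ along a sequence of levels tending to $\gamma_c$. All the bounds in Lemma 5 are then uniform along the sequence, so $\gamma_c\in\mathcal G$. This is impossible, because $\mathcal G$ is open. ∎

The positive gap observed at the sampled levels in [1] therefore cannot persist up to the exact endpoint of the branch.

## VIII. Concluding Remarks

For bounded measurable coefficients, a generic Nash design continues until it covers the horizon or exhausts its reserve exactly when Assumption 8 holds. Otherwise, the feedback block can carry a nonzero index, which produces robust nonexistence or nonuniqueness. For constant coefficients, singular blocks are already robust in finite dimensions. They can force cube-root singularities of the gains or a continuum of continuous designs.

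The reserve concerns extensions of the Nash controller itself. Completeness therefore does not assert that a Nash design exists whenever some other controller attains the level. The plants constructed in Theorem 12 are discontinuous in time, and Section VI does not classify all singularities with $\mathsf N=0$. It remains open whether a generic constant plant has an $L^2$ continuation for as long as its values stay bounded and its disturbance weight stays uniformly positive.

## References

[1] M. Shen, W. Zhang, Q. Meng, and M. Tang, "A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems," arXiv:2610.00756, 2026.

[2] D. J. N. Limebeer, B. D. O. Anderson, and B. Hendel, "A Nash game approach to mixed $H_2/H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 39, pp. 69–82, 1994.

[3] B.-S. Chen and W. Zhang, "Stochastic $H_2/H_\infty$ control with state-dependent noise," *IEEE Trans. Autom. Control*, vol. 49, 2004.

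[4] W. Zhang, H. Zhang, and B.-S. Chen, "Stochastic $H_2/H_\infty$ control with $(x,u,v)$-dependent noise: Finite horizon case," *Automatica*, vol. 42, 2006.

[5] J. Sun and J. Yong, "Linear-quadratic stochastic two-person nonzero-sum differential games: Open-loop and closed-loop Nash equilibria," *Stochastic Process. Appl.*, vol. 129, 2019.

[6] Q. Lü, "Well-posedness of stochastic Riccati equations and closed-loop solvability for stochastic linear quadratic optimal control problems," *J. Differential Equations*, vol. 267, 2019.

[7] K. Handwerker, L. Günther, F. Thömmes, B. Varga, and S. Hohmann, "Coupled-improvement policy iteration in linear-quadratic stochastic differential games with state- and control-dependent noise," arXiv:2611.37634, 2026.

[8] J. Feldman and R. V. Kadison, "The closure of the regular operators in a ring of operators," *Proc. Amer. Math. Soc.*, vol. 5, 1954.

[9] A. Onatski, "Winding number criterion for existence and uniqueness of equilibrium in linear rational expectations models," *J. Econom. Dynam. Control*, vol. 30, 2006.

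[10] P. J. Rabier and W. C. Rheinboldt, "On impasse points of quasilinear differential-algebraic equations," *J. Math. Anal. Appl.*, vol. 181, 1994.

[11] P. Szmolyan and M. Wechselberger, "Canards in $\mathbb R^3$," *J. Differential Equations*, vol. 177, 2001.

[12] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
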